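\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\Rie}{\mathsf{Rie}}
\newcommand{\Ric}{\mathsf{Ric}}
\newcommand{\Sca}{\mathsf{Sca}}
\newcommand{\sff}{\mathsf{II}}
\newcommand{\tff}{\mathsf{III}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\Sph}{\mathrm{S}^2}

\begin{document}
\title[Products of geodesic $2$-spheres in the Grassmannian]{Products of geodesic $2$-spheres in the real Grassmannian: a short proof and the exact range}
\author{Claude}
\date{Autonomous unpublished manuscript}

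\begin{abstract}
We show that a product of $r$ round $2$-spheres, of suitable radii, has a totally geodesic isometric embedding into the Grassmannian of $k$-planes in $\mathbb{R}^n$ if and only if $2r \le \min\{k,n-k\}$. A nonempty open subset of such a product has one if and only if $r \le \min\{k,\, n-k,\, \lfloor k/2\rfloor + \lfloor (n-k)/2\rfloor\}$. The embeddings are block diagonal matrices, verified by differentiating twice. This simplifies and corrects a theorem of Lai, Lim, and Ye, whose first part is true and sharp for $k \le n/2$, but neither of whose parts holds in the full range stated. We also rederive their table of curvatures and correct four entries.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A submanifold is most easily seen to be totally geodesic when it is given by a formula that one can differentiate. For the Grassmannian of $k$-planes in $\mathbb{R}^n$, such formulas are available in the \emph{involution model} of Lai, Lim, and Ye \cite{LLY20,LLY},
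\[
\Gr(k,n) = \{Q \in \mathbb{R}^{n\times n} : Q^\tp = Q,\; Q^2 = I,\; \tr Q = 2k-n\}.
\]
In \cite{LLY} these authors tabulate the curvatures of $\Gr(k,n)$ and single out one theorem, their Theorem~6.5. It asserts that the Grassmannian contains, as a totally geodesic submanifold,
\begin{enumerate}[\upshape (A)]
\item a product of $r$ copies of $\Sph$, whenever $r \le \min\{\lfloor k/2\rfloor, \lfloor n/4\rfloor\}$;
\item an open subset of such a product, whenever $r \le 2\lfloor k/2\rfloor\lfloor (n-k)/2\rfloor$.
\end{enumerate}

Our aim is a simpler proof of this theorem. It cannot be proved as printed, since both assertions have counterexamples. Assertion (A) is correct for $k \le n/2$ but fails for $(k,n,r) = (3,4,1)$. Assertion (B) fails for $(2,6,3)$, and it fails for $(4,8,7)$ even if the metric of the product is disregarded. We therefore prove each assertion in the exact range where it holds for Riemannian products of round spheres.

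The proof of (A) for $k \le n/2$ can be summarized at once. Regard $\Sph$ as the unit imaginary quaternions, and let $F(x,y)$ be the $4\times 4$ matrix of $h \mapsto xhy$. The embedding is
\begin{equation}\label{eq:embed}
(x_1,\dots,x_r) \mapsto \diag\bigl(F(x_1,\mathbf{i}),\dots,F(x_r,\mathbf{i}),\, I_{k-2r},\, -I_{n-k-2r}\bigr).
\end{equation}
Each block $F(x_i,\mathbf{i})$ is linear in $x_i$, so along a great circle its acceleration is a multiple of itself. A curve in $\Gr(k,n)$ that commutes with its acceleration is a geodesic, and (A) follows.

The same commutation rule leads quickly to the curvatures in \cite[Table~1]{LLY}. We collect them in Table~\ref{tab:c} and prove them all. Only the sectional curvature is used for the spheres, and only to show that a range cannot be enlarged.

\begin{table}[ht]
\footnotesize
\caption{Curvatures at $Q \in \Gr(k,n)$, with $m = k(n-k)$. The vectors $X,Y,Z,W$ are tangent and $H$ is normal, with blocks $H_1,H_2$ as in \eqref{eq:para} having eigenvalues $\alpha_i,\beta_j$. A dagger marks a correction to \cite[Table~1]{LLY}.}
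\label{tab:c}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{@{}lll@{}}
\toprule
\textsc{curvature} & \textsc{expression} & \textsc{result}\\
\midrule
first fundamental form & $\mathsf{g}(X,Y) = \tr(XY) = 2\tr(X_0^\tp Y_0)$ & \eqref{eq:para}\\
Gauss map & $\{H = H^\tp : HQ = QH\}$ & \eqref{eq:TN}\\
second fundamental form & $-\frac12 Q(XY+YX)$ & Prop.~\ref{prop:sff}\\
third fundamental form$^\dagger$ & $\frac{n+2}{8}\mathsf{g}$ & Cor.~\ref{cor:mean}\\
Weingarten map & $\frac12 Q[X,H]$ & Cor.~\ref{cor:wein}\\
principal; Gaussian & $\frac12(\beta_j-\alpha_i)$;\quad $2^{-m}\prod_{i,j}(\beta_j-\alpha_i)$ & Cor.~\ref{cor:wein}\\
mean vector; mean & $\mathsf{H} = \frac{1}{4m}((2k-n)I - nQ)$;\quad $\tr(\mathsf{H}H)$ & Cor.~\ref{cor:mean}\\
Riemann & $\frac12\tr([X,Y]ZW)$ & Prop.~\ref{prop:rie}\\
Jacobi$^\dagger$ & $\frac12\tr(XYZW) - \frac14\tr(Y(XZ+ZX)W)$ & Prop.~\ref{prop:rie}\\
sectional ($X,Y$ orthonormal) & $\frac14\|[X,Y]\|^2$ & Cor.~\ref{cor:sec}\\
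Ricci; scalar; traceless Ricci & $\frac{n-2}{8}\mathsf{g}$;\quad $\frac{m(n-2)}{8}$;\quad $0$ & Cor.~\ref{cor:ric}\\
upper; lower delta ($r \le 2\lfloor\frac k2\rfloor\lfloor\frac{n-k}{2}\rfloor$) & $\frac{m(n-2)}{8}$;\quad $\frac{m(n-2)}{8} - \frac r4$ & Cor.~\ref{cor:delta}\\
Schouten; Cotton ($m \ge 3$) & $\frac{n-2}{16(m-1)}\mathsf{g}$;\quad $0$ & Cor.~\ref{cor:conf}\\
Weyl$^\dagger$ ($m \ge 3$) & $\Rie - \frac{n-2}{8(m-1)}\mathsf{U}$, with $\mathsf{U}$ as in \eqref{eq:U} & Cor.~\ref{cor:conf}\\
Bach$^\dagger$ ($m \ge 4$) & $0$ & Cor.~\ref{cor:conf}\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{What is new and what is not}

The building blocks are classical. The sphere $F(\Sph,\mathbf{i})$ is one of the isoclinic spheres of Wong \cite{Wong61} and Wolf \cite{Wolf}; see also Wang \cite{Wang} for their relation to Clifford algebras. The map $F$ is the familiar double cover $\Sph\times\Sph \to \Gr(2,4)$. Placing the factors in orthogonal subspaces is the idea behind (A) in \cite{LLY}, and Rodr\'iguez-V\'azquez \cite{RV} constructs analogous products in complex Grassmannians.

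For the converses we use the poles of Chen and Nagano \cite{CN}, together with rank counts of a standard kind; compare Kollross \cite[Lemma~3.3]{Kol} on products of spheres. Nagatomo \cite{Nag} classifies the totally geodesic immersions of irreducible type from symmetric spaces of compact type into Grassmannians. We do not use that theory.

We claim no novelty for the second fundamental form or for the Riemann, sectional, and Ricci curvatures. Machado and Salavessa \cite[Section~4]{MS} give them for projection matrices, and the facts in Section~\ref{sec:note} can also be found in their paper. Lim, Wang, and Yang \cite{LWY} extend these formulas to indefinite Grassmannians. The sharp upper bound on sectional curvature is due to Wong \cite{Wong68}.

Our contribution is the direct verification of the embeddings, the corrections, and the two exact ranges, which we have not seen stated elsewhere. The main result, proved as Theorem~\ref{thm:main}, is the following.

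\begin{theorem*}[Products of geodesic $2$-spheres]
Let $1 \le k \le n-1$ and $r \ge 1$.
\begin{enumerate}[\upshape (a)]
\item Some product of $r$ round $2$-spheres has a totally geodesic isometric embedding into $\Gr(k,n)$ if and only if $2r \le \min\{k,n-k\}$.
\item Some nonempty open subset of such a product has one if and only if
\[
r \le \min\bigl\{k,\; n-k,\; \lfloor k/2\rfloor + \lfloor (n-k)/2\rfloor\bigr\}.
\]
\end{enumerate}
\end{theorem*}

The bound in (b) equals $\min\{k,n-k\}$ unless $k = n-k$ is odd, in which case it is $k-1$.

\section{Notation and conventions}\label{sec:note}

Throughout, $1 \le k \le n-1$ and $m = k(n-k) = \dim\Gr(k,n)$. Matrices carry the inner product $\langle A,B\rangle = \tr(A^\tp B)$, and $[A,B] = AB-BA$. The Grassmannian inherits its metric $\mathsf{g}$ from the space $\mathbb{S}^n$ of symmetric matrices.

Fix $Q \in \Gr(k,n)$. Differentiating $Q^2 = I$ shows that tangent vectors anticommute with $Q$. In an orthonormal eigenbasis of $Q$, the symmetric matrices $X$ that anticommute with $Q$ and the symmetric matrices $H$ that commute with it are given by
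\begin{equation}\label{eq:para}
Q = \begin{bmatrix} I_k & 0\\ 0 & -I_{n-k}\end{bmatrix},\qquad
X = \begin{bmatrix} 0 & X_0\\ X_0^\tp & 0\end{bmatrix},\qquad
H = \begin{bmatrix} H_1 & 0\\ 0 & H_2\end{bmatrix}.
\end{equation}
The former make up a space of dimension $m$, and the latter its orthogonal complement. So the tangent and normal spaces are
\begin{equation}\label{eq:TN}
\mathbb{T}_Q = \{X \in \mathbb{S}^n : XQ = -QX\},\qquad \mathbb{N}_Q = \{H \in \mathbb{S}^n : HQ = QH\}.
\end{equation}
Geodesics are the curves with normal acceleration. Hence
\begin{equation}\label{eq:geo}
\text{a curve $Q(t)$ in $\Gr(k,n)$ is a geodesic} \iff [\ddot Q, Q] = 0.
\end{equation}
The isometry $P \mapsto QPQ$ fixes $Q$ and acts as $-1$ on $\mathbb{T}_Q$. It therefore reverses every geodesic through $Q$, and we call it the \emph{symmetry} at $Q$.

A \emph{product of $r$ round $2$-spheres} is a Riemannian product whose factors may have any radii, equal or not. We parameterize it by unit vectors $x_1,\dots,x_r \in \Sph \subseteq \mathbb{R}^3$. Whatever the radii, its geodesics are the solutions of $\ddot x_i = -|\dot x_i|^2 x_i$. An isometric immersion is \emph{totally geodesic} if it sends geodesics to geodesics.

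\section{Extrinsic curvatures}\label{sec:ext}

Neither this section nor the next is needed to construct the spheres. A reader who wants only the construction may go directly to Section~\ref{sec:spheres}.

\begin{proposition}[Second fundamental form]\label{prop:sff}
For $X,Y \in \mathbb{T}_Q$, we have $\sff(X,Y) = -\frac12 Q(XY+YX)$.
\end{proposition}
\begin{proof}
Differentiate $Q^2 = I$ twice along the geodesic with velocity $X$. By \eqref{eq:geo}, the result is $2Q\ddot Q + 2X^2 = 0$. So $\sff(X,X) = \ddot Q = -QX^2$, and we polarize.
\end{proof}

Written in the blocks \eqref{eq:para}, this is \cite[Theorem~4.3]{LLY}.

\begin{corollary}[Weingarten map]\label{cor:wein}
The Weingarten map along $H \in \mathbb{N}_Q$ is $\mathsf{S}(H)X = \frac12 Q[X,H]$. If $H_1$ and $H_2$ have eigenvalues $\alpha_i$ and $\beta_j$, then the principal curvatures are the $m$ numbers $\frac12(\beta_j-\alpha_i)$, and the Gaussian curvature is their product.
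\end{corollary}
\begin{proof}
We have $\langle \sff(X,Y),H\rangle = -\frac12\tr((HQX+XHQ)Y) = \frac12\tr(Q[X,H]Y)$. The matrix $\frac12 Q[X,H]$ is tangent, with upper right block $\frac12(X_0H_2 - H_1X_0)$. An eigenbasis is given by $X_0 = u_iw_j^\tp$, where $u_i$ and $w_j$ run through eigenbases of $H_1$ and $H_2$.
\end{proof}

Let $E$ run through the orthonormal basis of $\mathbb{T}_Q$ with upper right blocks $E_{ij}/\sqrt2$, where the $E_{ij}$ are the matrix units. The identities $\sum E_{ij}E_{ij}^\tp = (n-k)I_k$, $\sum E_{ij}^\tp E_{ij} = kI_{n-k}$, and $\sum E_{ij}X_0^\tp E_{ij} = X_0$ give
\begin{equation}\label{eq:sums}
\sum_E E^2 = \frac{nI - (2k-n)Q}{4},\qquad \sum_E EXE = \frac X2.
\end{equation}
Since $X$ anticommutes with $Q$, we have $\tr(QX^2) = 0$. Therefore
\begin{equation}\label{eq:pm}
\frac14\sum_E \|XE \pm EX\|^2 = \frac12\sum_E \tr(X^2E^2 \pm XEXE) = \frac{n\pm2}{8}\|X\|^2.
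\end{equation}

As in \cite{LLY}, the third fundamental form is $\tff(X,Y) = \sum_\eta \langle \mathsf{S}(\eta)^2X,Y\rangle$, summed over an orthonormal basis of $\mathbb{N}_Q$.

\begin{corollary}[Mean curvature and third fundamental form]\label{cor:mean}
The mean curvature vector is $\mathsf{H} = \frac1{4m}((2k-n)I - nQ)$, and $\tff = \frac{n+2}{8}\mathsf{g}$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:sums} to $m\mathsf{H} = \sum_E \sff(E,E) = -Q\sum_E E^2$. Apply \eqref{eq:pm}, with the plus sign, to $\tff(X,X) = \sum_E\|\sff(X,E)\|^2$.
\end{proof}

\section{Intrinsic curvatures}\label{sec:int}

We keep the sign convention of \cite{LLY}, in which the sectional curvature of an orthonormal pair is $\kappa(X,Y) = \Rie(X,Y,Y,X)$. The Jacobi tensor $\mathsf{J}(X,Y,Z,W)$ is the average of $\Rie(X,Y,Z,W)$ and $\Rie(Z,Y,X,W)$.

\begin{proposition}[Riemann and Jacobi curvatures]\label{prop:rie}
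For $X,Y,Z,W \in \mathbb{T}_Q$,
\begin{align*}
\Rie(X,Y,Z,W) &= \tfrac12\tr([X,Y]ZW),\\
\mathsf{J}(X,Y,Z,W) &= \tfrac12\tr(XYZW) - \tfrac14\tr\bigl(Y(XZ+ZX)W\bigr).
\end{align*}
\end{proposition}
\begin{proof}
The trace of a product of symmetric matrices is unchanged when the factors are reversed. As $Q$ is orthogonal, the Gauss equation gives
\begin{align*}
\Rie(X,Y,Z,W) &= \langle\sff(Y,Z),\sff(X,W)\rangle - \langle\sff(X,Z),\sff(Y,W)\rangle\\
&= \tfrac12\tr(YZXW + YZWX - XZYW - XZWY).
\end{align*}
The first and third terms cancel, leaving the stated formula. For $\mathsf{J}$, use $\tr(ZYXW) = \tr(XYZW)$.
\end{proof}

\begin{lemma}[Commuting tangent vectors]\label{lem:comm}
Let $X_1,\dots,X_r \in \mathbb{T}_Q$ commute. For some $l \le \min\{k,n-k\}$, they have an orthonormal basis of joint eigenvectors consisting of $v_1,Qv_1,\dots,v_l,Qv_l$ and of vectors annihilated by every $X_i$. If the $X_i$ are linearly independent, then $r \le l$.
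\end{lemma}
\begin{proof}
The matrix $Q$ maps the joint eigenspace for $\lambda \in \mathbb{R}^r$ isometrically onto that for $-\lambda$. Choose one space from each such pair with $\lambda \ne 0$, and let the $v_a$ run through orthonormal bases of the chosen spaces. The vectors $v_a \pm Qv_a$ give $l$ independent eigenvectors of $Q$ for each of $\pm1$, so $l \le \min\{k,n-k\}$. A linear combination of the $X_i$ is determined by its eigenvalues on $v_1,\dots,v_l$, which proves the last claim.
\end{proof}

\begin{corollary}[Sectional curvature]\label{cor:sec}
For orthonormal $X,Y \in \mathbb{T}_Q$, we have $\kappa(X,Y) = \frac14\|[X,Y]\|^2 \le \frac14$.
\end{corollary}
\begin{proof}
The equality is a case of Proposition~\ref{prop:rie}. Apply Lemma~\ref{lem:comm} to $X$ alone, with $Xv_a = \lambda_av_a$, so that $2\sum_a\lambda_a^2 = 1$. In that basis, write $X = \diag(\mu_1,\dots,\mu_n)$ and $Y = (y_{st})$. Then $\|[X,Y]\|^2 = \sum_{s,t}(\mu_s-\mu_t)^2y_{st}^2$.

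Since $YQ$ is skew-symmetric, $v_a^\tp YQv_a = 0$. So if $y_{st} \ne 0$, then $\mu_s-\mu_t$ is $0$, $\pm\lambda_a$, or $\pm\lambda_a\pm\lambda_b$ with $a \ne b$. In each case its square is at most $2\sum_a\lambda_a^2 = 1$.
\end{proof}

\begin{corollary}[Ricci and scalar curvatures]\label{cor:ric}
We have $\Ric = \frac{n-2}{8}\mathsf{g}$ and $\Sca = \tr\Ric = \frac{m(n-2)}{8}$. The traceless Ricci curvature vanishes.
\end{corollary}
\begin{proof}
Apply \eqref{eq:pm}, with the minus sign, to $\Ric(X,X) = \sum_E\Rie(X,E,E,X) = \frac14\sum_E\|[X,E]\|^2$.
\end{proof}

Consider the sum of the sectional curvatures of $r$ mutually orthogonal tangent planes. Subtracting its infimum from $\Sca$ gives the upper delta invariant $\overline\delta_{2,r}$, and subtracting its supremum gives the lower one $\underline\delta_{2,r}$. This is the normalization of \cite[Table~1]{LLY}. Chen's normalization \cite{Chen} has $\frac12\Sca$ in place of $\Sca$.

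\begin{corollary}[Delta invariants]\label{cor:delta}
If $r \le 2\lfloor k/2\rfloor\lfloor(n-k)/2\rfloor$, then $\overline\delta_{2,r} = \Sca$ and $\underline\delta_{2,r} = \Sca - r/4$.
\end{corollary}
\begin{proof}
The sum lies in $[0,r/4]$ by Corollary~\ref{cor:sec}. Following \cite{LLY}, mark off $\lfloor k/2\rfloor\lfloor(n-k)/2\rfloor$ disjoint $2\times2$ blocks in $X_0$. Within a block, the pairs $(E_{11},E_{22})$ and $(E_{12},E_{21})$ give two orthogonal planes, each spanned by commuting tangent vectors. These have curvature $0$.

The pairs $(E_{11}+E_{22},\,E_{12}-E_{21})$ and $(E_{11}-E_{22},\,E_{12}+E_{21})$ also give two orthogonal planes. In each of them $XY = -YX$, and $X^2 = Y^2$ is a projection of rank four. Thus $\|[X,Y]\|^2 = 16 = \|X\|^2\|Y\|^2$, and the curvature is $\frac14$. So both $0$ and $r/4$ are attained.
\end{proof}

For the conformal tensors we use the standard definitions \cite{Besse}. The Schouten tensor is $\mathsf{P} = \frac1{m-2}\bigl(\Ric - \frac{\Sca}{2(m-1)}\mathsf{g}\bigr)$, and the Cotton tensor $\mathsf{C}$ is an antisymmetrization of $\nabla\mathsf{P}$. The Weyl tensor $\mathsf{W}$ is the trace-free part of $\Rie$. The Bach tensor $\mathsf{B}$ is a linear combination of a contraction of $\nabla^2\mathsf{W}$ and of $\sum_{E,E'}\Ric(E,E')\mathsf{W}(\cdot,E,E',\cdot)$. Put
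\begin{equation}\label{eq:U}
\mathsf{U}(X,Y,Z,W) = \tr(XW)\tr(YZ) - \tr(XZ)\tr(YW).
\end{equation}

\begin{corollary}[Conformal tensors]\label{cor:conf}
If $m \ge 3$, then $\mathsf{P} = \frac{n-2}{16(m-1)}\mathsf{g}$, $\mathsf{C} = 0$, and $\mathsf{W} = \Rie - \frac{n-2}{8(m-1)}\mathsf{U}$. If $m \ge 4$, then $\mathsf{B} = 0$.
\end{corollary}
\begin{proof}
The first two claims follow from Corollary~\ref{cor:ric} and $\nabla\mathsf{g} = 0$. The third holds because the constant curvature tensor $\mathsf{U}$ has Ricci contraction $(m-1)\mathsf{g}$. The tensor $\nabla\mathsf{W}$ has order five and is invariant under the symmetry at every point, so it vanishes. The remaining term of $\mathsf{B}$ is a multiple of a trace of $\mathsf{W}$, so it vanishes too.
\end{proof}

\section{Products of geodesic spheres}\label{sec:spheres}

Identify $\mathbb{R}^4$ with the quaternions and $\mathbb{R}^3$ with the imaginary ones. For $x,y \in \mathbb{R}^3$ we have $xy+yx = -2\langle x,y\rangle$. Let $F(x,y)$ be the matrix of $h \mapsto xhy$. It is bilinear in $x$ and $y$. It is symmetric, because left multiplication by $x$ and right multiplication by $y$ are commuting skew-symmetric maps.

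\begin{lemma}[The basic block]\label{lem:block}
If both spheres are given radius $2$, then $F : \Sph\times\Sph \to \Gr(2,4)$ is a totally geodesic isometric immersion.
\end{lemma}
\begin{proof}
For any quaternions $a,b$, the map $h \mapsto ahb$ has trace $4\re(a)\re(b)$, as one sees in the basis $1,\mathbf{i},\mathbf{j},\mathbf{k}$. Hence $\tr F(x,y) = 0$ and
\begin{equation}\label{eq:inner}
\langle F(x,y),F(x',y')\rangle = 4\langle x,x'\rangle\langle y,y'\rangle.
\end{equation}
For $x,y \in \Sph$ we have $x^2 = y^2 = -1$, so $F(x,y)^2 = I$ and $F(x,y) \in \Gr(2,4)$. Along any curve in $\Sph\times\Sph$, equation \eqref{eq:inner} gives $\|\dot F\|^2 = 4|\dot x|^2 + 4|\dot y|^2$, so $F$ is isometric. Along a geodesic,
\[
\ddot F = -(|\dot x|^2+|\dot y|^2)\,F(x,y) + 2F(\dot x,\dot y).
\]
Now $\dot x$ anticommutes with $x$, and $\dot y$ with $y$. The two signs cancel, so $F(\dot x,\dot y)$ commutes with $F(x,y)$, and \eqref{eq:geo} applies.
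\end{proof}

\begin{theorem}[Products of geodesic $2$-spheres]\label{thm:main}
Let $1 \le k \le n-1$ and $r \ge 1$.
\begin{enumerate}[\upshape (a)]
\item Some product of $r$ round $2$-spheres has a totally geodesic isometric embedding into $\Gr(k,n)$ if and only if $2r \le \min\{k,n-k\}$.
\item Some nonempty open subset of such a product has one if and only if
\[
r \le \min\bigl\{k,\; n-k,\; \lfloor k/2\rfloor + \lfloor (n-k)/2\rfloor\bigr\}.
\]
\end{enumerate}
\end{theorem}

We prove existence first. This is the part that replaces \cite[Theorem~6.5]{LLY}.

\begin{proof}[Proof of existence]
For a block diagonal curve, both the test \eqref{eq:geo} and the squared speed are computed block by block. So a block diagonal sum of totally geodesic isometric immersions in separate variables, padded with constant blocks $\pm I$, is a totally geodesic isometric immersion of the product.

For (a), take the map \eqref{eq:embed}. Each of its blocks is totally geodesic by Lemma~\ref{lem:block}. By \eqref{eq:inner} the map doubles Euclidean distances, so it is an embedding.

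For (b), an immersion suffices, since it is an embedding near any point. If $r$ is even, take
\[
\diag\bigl(F(x_1,x_2),\dots,F(x_{r-1},x_r),\, I_{k-r},\, -I_{n-k-r}\bigr).
\]
If $r$ is odd, use the isometry $Q \mapsto -Q$ onto $\Gr(n-k,n)$ to assume that $k \le n-k$. The third bound excludes $k = n-k = r$, so $n-k \ge r+1$. Take
\[
\diag\bigl(F(x_1,x_2),\dots,F(x_{r-2},x_{r-1}),\; 2x_rx_r^\tp - I_3,\; I_{k-r},\, -I_{n-k-r-1}\bigr).
\]
The new block lies in $\Gr(1,3)$, and $\diag(1,\,2xx^\tp - I_3) = -F(x,x)$. By Lemma~\ref{lem:block}, restricted to the diagonal, it is a totally geodesic isometric immersion of the sphere of radius $2\sqrt2$.
\end{proof}

\begin{proof}[Proof of necessity in \textup{(a)}]
Let $f : (\Sph)^r \to \Gr(k,n)$ be injective and send geodesics to geodesics. The geodesic symmetry of the product at $x$ is given by $(s_xy)_i = 2\langle x_i,y_i\rangle x_i - y_i$. Any two points lie on a geodesic, so
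\begin{equation}\label{eq:sym}
f(s_xy) = f(x)f(y)f(x).
\end{equation}
The group $G = \{\pm1\}^r$ acts on the product by sign changes, with $s_{gx} = s_x$ and $gs_x = s_xg$. Put $C_g(x) = f(x)f(gx)$. By \eqref{eq:sym} and the first of these identities, $C_g(x)$ commutes with every $f(y)$. By the second,
\[
C_g(s_yx) = f(y)C_g(x)f(y) = C_g(x).
\]
Every point has the form $s_yx$, so $C_g$ does not depend on $x$. The relation $f(gx) = f(x)C_g$ then shows that $g \mapsto C_g$ is an orthogonal representation of the abelian group $G$. It is faithful because $f$ is injective.

Split $\mathbb{R}^n$ into the joint eigenspaces $\mathbb{V}_\chi$ of the $C_g$, indexed by characters $\chi : G \to \{\pm1\}$. Each is invariant under every $f(x)$. The kernels of the characters that occur have trivial intersection and index at most two. So at least $r$ nontrivial characters occur.

Fix one of them, and choose $i$ such that $\chi$ is $-1$ on the $i$th sign change. With the other variables held fixed, $x_i \mapsto f(x)|_{\mathbb{V}_\chi}$ is an odd continuous map from $\Sph$ to the symmetric involutions of $\mathbb{V}_\chi$. Its trace is continuous, integer-valued, and odd as a function, hence zero. So the eigenvalues $+1$ and $-1$ have a common multiplicity $d \ge 1$.

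If $d = 1$, we have a nowhere zero odd continuous map from $\Sph$ to the plane of traceless symmetric $2\times2$ matrices. The Borsuk--Ulam theorem says that no such map exists. Thus each of the $r$ spaces gives $f(x)$ at least two eigenvalues $+1$ and two eigenvalues $-1$, and $2r \le \min\{k,n-k\}$.
\end{proof}

\begin{proof}[Proof of necessity in \textup{(b)}]
At a point $Q$ of the image, let $X_i,Y_i$ be an orthonormal pair tangent to the $i$th factor. A totally geodesic submanifold has the same sectional curvatures as its ambient space. By Corollary~\ref{cor:sec}, vectors tangent to different factors commute, while $K_i = [X_i,Y_i] \ne 0$. Lemma~\ref{lem:comm}, applied to $X_1,\dots,X_r$, gives $r \le \min\{k,n-k\}$.

The $K_i$ commute with one another. They are mutually orthogonal, since $\tr(K_iK_j) = \tr([K_i,X_j]Y_j) = 0$ for $i \ne j$. They are skew-symmetric and commute with $Q$, so they are block diagonal with blocks of sizes $k$ and $n-k$. Commuting skew-symmetric matrices of size $d$ have a simultaneous normal form with $2\times2$ blocks, and so span at most $\lfloor d/2\rfloor$ dimensions. Hence $r \le \lfloor k/2\rfloor + \lfloor(n-k)/2\rfloor$.
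\end{proof}

\section{Comparison with the original arguments}\label{sec:compare}

\subsection{Whole products}

For $k \le n/2$, the bounds in (A) and in Theorem~\ref{thm:main}(a) both equal $\lfloor k/2\rfloor$. So (A) is recovered in full there, and it is sharp. The proof in \cite{LLY} relies on principal vectors, on Wong's description of the geodesics joining two subspaces \cite{Wong67}, and on his result that $\Gr(2,4)$ contains a geodesic sphere \cite{Wong68}. The test \eqref{eq:geo} replaces all three.

That proof also selects a $(k-2r)$-dimensional subspace of an $(n-4r)$-dimensional space, which requires $2r \le n-k$. This is the hypothesis missing from (A). For instance, (A) would place a geodesic sphere in $\Gr(3,4) = \mathbb{RP}^3$, whose closed connected totally geodesic surfaces are projective planes.

\subsection{Open subsets}

The argument for (B) in \cite{LLY} exponentiates mutually orthogonal tangent planes taken from all the $2\times2$ blocks of $X_0$. Orthogonality is enough for the delta invariants. The factors of a product must also commute, and blocks that share rows or columns do not. If $\min\{k,n-k\} \ge 2$ and $\max\{k,n-k\} \ge 4$, then the bound in (B) exceeds $\min\{k,n-k\}$. By Theorem~\ref{thm:main}(b), assertion (B) fails in every such Grassmannian.

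One could read (B) as asking only for a smooth embedding with totally geodesic image, with no condition on the metric. It then says that a totally geodesic submanifold of dimension $2r$ exists. Smaller Grassmannians supply some of these dimensions, but the statement is still false. For $(k,n,r) = (4,8,7)$, it gives codimension two in $\Gr(4,8)$, an irreducible symmetric space of rank four. Berndt and Olmos \cite[Theorem~1.1]{BO} proved that a proper totally geodesic submanifold of an irreducible Riemannian symmetric space has codimension at least the rank. We use their theorem only for this remark.

\subsection{The four corrected curvatures}

The third fundamental form in \cite{LLY} is computed as $\langle\sff,\mathsf{H}\rangle - \Ric$. Since $\mathsf{H}$ is an average, the correct identity is $\tff = m\langle\sff,\mathsf{H}\rangle - \Ric$. The Jacobi tensor printed there is twice the tensor defined there. The Weyl tensor is defined there with the opposite sign on $\mathsf{U}$, so it is not trace-free. Its trace accounts for the nonzero Bach tensor in that table.

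\section{Conclusion}

In the involution model, one commutator decides whether a curve is a geodesic. Applied to the map $h \mapsto xhy$, this test produces totally geodesic products of $2$-spheres with every possible number of factors, both globally and locally. The local number is about twice the global one. A $4\times4$ block can carry two spheres at once, but then it identifies $(x,y)$ with $(-x,-y)$.

\subsection*{Further questions}

The representation $g \mapsto C_g$ is also available for products of higher-dimensional spheres. Exact ranges for those would need a sharper bound on $\dim\mathbb{V}_\chi$ than the one used here. We have also not determined which dimensions occur under the metric-free reading of (B).

\begin{thebibliography}{99}

\bibitem{BO} J.~Berndt and C.~Olmos, On the index of symmetric spaces, \emph{J. Reine Angew. Math.} 737 (2018), 33--48; arXiv:1401.3585.

\bibitem{Besse} A.~L. Besse, \emph{Einstein Manifolds}, Springer, 1987.

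\bibitem{Chen} B.-Y. Chen, Some pinching and classification theorems for minimal submanifolds, \emph{Arch. Math.} 60 (1993), 568--578.

\bibitem{CN} B.-Y. Chen and T.~Nagano, A Riemannian geometric invariant and its applications to a problem of Borel and Serre, \emph{Trans. Amer. Math. Soc.} 308 (1988), 273--297.

\bibitem{Kol} A.~Kollross, Polar actions on symmetric spaces, \emph{J. Differential Geom.} 77 (2007), 425--482; arXiv:math/0506312.

\bibitem{LLY20} Z.~Lai, L.-H. Lim, and K.~Ye, Simpler Grassmannian optimization, arXiv:2009.13502.

\bibitem{LLY} Z.~Lai, L.-H. Lim, and K.~Ye, Simple matrix expressions for the curvatures of Grassmannian, arXiv:2406.11821.

\bibitem{LWY} L.-H. Lim, R.~T. Wang, and H.~Yang, The Grassmannian of indefinite subspaces, arXiv:2608.30249.

\bibitem{MS} A.~Machado and I.~Salavessa, Grassman manifolds as subsets of Euclidean spaces, in \emph{Res. Notes in Math.} 131, Pitman, 1985, 85--102; arXiv:2101.09731.

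\bibitem{Nag} Y.~Nagatomo, Totally geodesic immersions into Grassmannians (Harmonic maps into Grassmann manifolds II), \emph{J. Math. Soc. Japan}, \url{https://www.mathsoc.jp/publication/JMSJ/pdf/JMSJ8454.pdf}.

\bibitem{RV} A.~Rodr\'iguez-V\'azquez, Totally geodesic submanifolds in products of rank one symmetric spaces, arXiv:2205.14720.

\bibitem{Wang} Q.-M. Wang, On totally geodesic spheres in Grassmannians and $\mathrm{O}(n)$, \emph{Proc. Amer. Math. Soc.} 108 (1990), 811--815.

\bibitem{Wolf} J.~A. Wolf, Geodesic spheres in Grassmann manifolds, \emph{Illinois J. Math.} 7 (1963), 425--446.

\bibitem{Wong61} Y.-C. Wong, Isoclinic $n$-planes in Euclidean $2n$-space, Clifford parallels in elliptic $(2n-1)$-space, and the Hurwitz matrix equations, \emph{Mem. Amer. Math. Soc.} 41 (1961).

\bibitem{Wong67} Y.-C. Wong, Differential geometry of Grassmann manifolds, \emph{Proc. Nat. Acad. Sci. U.S.A.} 57 (1967), 589--594.

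\bibitem{Wong68} Y.-C. Wong, Sectional curvatures of Grassmann manifolds, \emph{Proc. Nat. Acad. Sci. U.S.A.} 60 (1968), 75--79.

\end{thebibliography}

\end{document}
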